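\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\v}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convex-to-Concave Transition in\\
Sparse Minimum-Variance Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse minimum-variance selection asks for the least risky portfolio that holds
at most $k$ of $p$ assets. Moka, Quiroz, Asimit and Muller relax this problem to
a continuous one with a tuning parameter. Their main theorem states that the
relaxed objective is strictly convex on a truncated cube when the parameter is
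small and strictly concave when it is large. We give a short proof that treats
both regimes at once. A single identity writes the objective, up to sign, as a
minimum of separable functions, after which only a rational function of one
variable has to be examined. The argument also decides the cases of equality.
Strictness turns out to be false for some covariance matrices, and we prove it
in every case in which it is true. The same identity shows that the relaxation
is exact as soon as the parameter reaches half the largest eigenvalue of the
covariance matrix. All the constants are best possible.
\end{abstract}

\section{Introduction}
We give a short proof of the theorem underlying the sparse portfolio method of
\citet{moka2025}. Their method addresses the minimum-variance problem
\citep{markowitz1952} with a limit on the number of assets held. It replaces the
binary selection vector by a point $\v t\in[0,1]^p$ and minimizes an auxiliary
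function $f_\delta(\v t)$ while a parameter $\delta>0$ grows. Let $\eta_1$ and
$\eta_p$ be the largest and smallest eigenvalues of the covariance matrix. The
main result of \citet{moka2025}, their Theorem~3, asserts that $f_\delta$ is
strictly concave on $[0,1]^p$ if $\delta\ge\eta_1$, and strictly convex on
$[\varepsilon,1]^p$ if $\delta\le3\eta_p\varepsilon^2/(1+3\varepsilon^2)$. From
it they deduce that the relaxation is exact and that its minimizers converge to
optimal selections (their Corollary~1 and Theorem~4).

The original proof differentiates a matrix inverse twice, factors the resulting
$p\times p$ Hessian, and bounds the middle factor in the semidefinite order,
once for each regime. Ours never differentiates $f_\delta$. We subtract an
extreme eigenvalue from the covariance matrix and obtain a formula of the shape
\[
\mp f_\delta(\v t)=\min_{\v y}\Big\{\|\v y\|^2\pm\sum_{j=1}^p
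\varphi(t_j)\,r_j(\v y)^2\Big\},
\]
where $\varphi$ is a scalar function and the $r_j$ do not involve $\v t$. The
upper signs belong to $\eta_p$ and the lower signs to $\eta_1$. The hypotheses
on $\delta$ make $\pm\varphi$ concave, and a minimum of concave functions is
concave. The formula holds on the closed cube, so no limiting argument is needed
at the boundary.

One word in the original statement needs a correction. Already for two assets,
$f_\delta$ can be constant along an edge of the cube for every $\delta$, so
``strictly'' cannot be proved without a further hypothesis. We prove concavity
and convexity for every positive definite covariance matrix, over the full
stated ranges of $\delta$, and strictness under a condition that is both
necessary and sufficient. Exactness of the relaxation holds without any such
condition.

Section~\ref{sec:sps} recalls the problem and the earlier work.
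Section~\ref{sec:method} states the identity and its consequences, and
Section~\ref{sec:examples} shows by example that the statements are sharp.
Section~\ref{sec:conc} closes with directions for further work.
Appendix~\ref{app:scaling} treats the rescaled objective. The proofs are in
Appendix~\ref{app:proofs}, and the first two of them form the complete proof of
the main theorem.

\section{Sparse portfolio optimization}\label{sec:sps}
We keep the notation of \citet{moka2025}. Vectors are bold, $\v 1$ is the vector
of ones, $\v e_j$ is the $j$th coordinate vector, $\|\cdot\|$ is the Euclidean
norm, and $\|\cdot\|_0$ counts nonzero entries. A vector $\v s\in\{0,1\}^p$
selects $|\v s|=\v 1^\top\v s$ assets, and $\Sigma_{[\v s]}$ is the corresponding
principal submatrix of the covariance matrix $\Sigma$. We write
$\lfloor\v t\rfloor$ for $\v t$ with each entry rounded down.

\subsection{Sparse portfolio selection}
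Our only standing hypothesis is that of the original paper.
\begin{assumption}\label{ass:main}
$\Sigma$ is a symmetric $p\times p$ matrix with eigenvalues
$\eta_1\ge\dots\ge\eta_p>0$.
\end{assumption}
For $k\in\{1,\dots,p\}$, the sparse minimum-variance problem is
\begin{equation}\label{eq:original}
\min\big\{\v\beta^\top\Sigma\v\beta:\ \v\beta\in\R^p,\ \v 1^\top\v\beta=1,\
\|\v\beta\|_0\le k\big\}.
\end{equation}
By the Cauchy--Schwarz inequality, the least variance available from a selection
$\v s\ne\v 0$ is $1/(\v 1^\top\Sigma_{[\v s]}^{-1}\v 1)$, attained by weights
proportional to $\Sigma_{[\v s]}^{-1}\v 1$. Hence \eqref{eq:original} amounts to
\begin{equation}\label{eq:target}
h_k^*=\min\big\{-\v 1^\top\Sigma_{[\v s]}^{-1}\v 1:\ \v s\in\{0,1\}^p,\
|\v s|\le k\big\},
\end{equation}
where the empty selection has value zero. Let $\cD_k^*$ be the set of minimizers
in \eqref{eq:target}.

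\subsection{Limitations and related work}
Our results concern the shape of the relaxation and its global minimizers. They
do not guarantee that a local algorithm finds those minimizers.

The relaxation descends from the COMBSS method for regression \citep{moka2024},
and \citet{cheng2026} studies the continuity and gradient of a version with
weight constraints. The closest later work is \citet[Theorem~1]{mathur2026}.
They prove concavity of an analogous objective for generalized linear models by
viewing it as an infimum, over the coefficients, of concave functions of $\v t$,
and we use the same principle. Transferred to portfolios, their argument gives
non-strict concavity for $\delta\ge\eta_1$ in a few lines, and we claim no
saving on that fragment taken alone. Their theorem covers neither the convex
regime nor strictness. For the convex regime, the only earlier proof we know is
the Hessian computation of \citet{moka2025}. Minimizing over a dual variable
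instead of the coefficients is what lets one argument do all of this.

The ingredients of our identity are classical. Splitting a diagonal part off a
quadratic form is standard in perspective reformulations \citep{frangioni2007}.
With the upper signs, the identity is a form of the ridge duality of
\citet{pilanci2015}, which \citet{bertsimas2022} use for portfolios. With the
lower signs, it is a quadratic case of the duality of \citet{toland1978}. The
selection step in our proof of exactness is the hard-thresholding step of
\citet{blumensath2008}. What we add is their application to $f_\delta$, and no
result of these papers is assumed below.

\section{Methodology}\label{sec:method}
We first put the relaxed objective into a form in which the coordinates of
$\v t$ are separated, and then read off its properties.

\subsection{Boolean relaxation}
For $\v t\in[0,1]^p$ and $\delta>0$, \citet{moka2025} define
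\[
T_{\v t}=\diag(\v t),\qquad
\wt\Sigma_{\v t}=T_{\v t}\Sigma T_{\v t}+\delta(I-T_{\v t}^2),\qquad
f_\delta(\v t)=-\v t^\top\wt\Sigma_{\v t}^{-1}\v t,
\]
and relax \eqref{eq:target} to
\begin{equation}\label{eq:relax}
h_k(\delta)=\min_{\v t\in\cC_k}f_\delta(\v t),\qquad
\cC_k=\{\v t\in[0,1]^p:\v 1^\top\v t\le k\}.
\end{equation}
The two summands of $\wt\Sigma_{\v t}$ are positive semidefinite and their
kernels meet only in $\v 0$. Thus $\wt\Sigma_{\v t}$ is positive definite,
$f_\delta(\v t)$ is jointly continuous in $(\delta,\v t)$, and the set
$\cD_{k,\delta}$ of minimizers in \eqref{eq:relax} is nonempty and compact. We
call
\[
\v u(\v t)=T_{\v t}\wt\Sigma_{\v t}^{-1}\v t
\]
the vector of (unnormalized) \emph{weights}, so that
$f_\delta(\v t)=-\v 1^\top\v u(\v t)$. At a binary point $\v s$, the matrix
$\wt\Sigma_{\v s}$ is block diagonal with blocks $\Sigma_{[\v s]}$ and
$\delta I$. There $\v u(\v s)$ is $\Sigma_{[\v s]}^{-1}\v 1$ padded with zeros,
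and $f_\delta(\v s)$ is the objective in \eqref{eq:target}.

Let $(\lambda,\sigma)$ be either $(\eta_1,-1)$ or $(\eta_p,+1)$. Then
$\sigma(\Sigma-\lambda I)$ is positive semidefinite and has a symmetric square
root $L$, so that $\Sigma=\lambda I+\sigma L^2$. For $\tau\in[0,1]$ and
$\v y\in\R^p$, put
\[
\varphi(\tau)=\frac{\tau^2}{\lambda\tau^2+\delta(1-\tau^2)},\qquad
q_{\v t}(\v y)=\|\v y\|^2+\sigma\sum_{j=1}^p\varphi(t_j)\,(\v 1-L\v y)_j^2 .
\]

\begin{lemma}\label{lem:key}
For every $\delta>0$ and $\v t\in[0,1]^p$,
\begin{equation}\label{eq:key}
-\sigma f_\delta(\v t)=\min_{\v y\in\R^p}q_{\v t}(\v y).
\end{equation}
The minimizer $\v y$ is unique, and its residual $\v r=\v 1-L\v y$ satisfies
$u_j(\v t)=\varphi(t_j)r_j$ for all $j$. Moving any of the coordinates $t_j$ for
which $r_j=0$ within $[0,1]$ changes neither $\v u$ nor $f_\delta$.
\end{lemma}

\subsection{Theoretical properties}
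By Lemma~\ref{lem:key}, the curvature of $f_\delta$ is controlled by that of
$\varphi$. This gives the main theorem.

\begin{theorem}\label{thm:main}
The following hold under Assumption~\ref{ass:main}.
\begin{itemize}
\item[(i)] If $\delta\ge3\eta_1/4$, and in particular if $\delta\ge\eta_1$, then
$f_\delta$ is concave on $[0,1]^p$.
\item[(ii)] If $\varepsilon\in(0,1)$ and
$0<\delta\le3\eta_p\varepsilon^2/(1+3\varepsilon^2)$, then $f_\delta$ is convex
on $[\varepsilon,1]^p$.
\item[(iii)] In either case, the concavity or convexity is strict on every
segment of the cube along which $f_\delta$ is not constant. It is strict on the
whole cube if and only if
\begin{equation}\label{eq:nd}
u_j(\v t)\ne0\quad\text{for all $\v t$ in that cube and all $j$ with $t_j>0$.}
\end{equation}
\end{itemize}
\end{theorem}

The constant $3/4$ is not stated by \citet{moka2025}, although the last
inequality in their proof of concavity permits it. Condition \eqref{eq:nd} also
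locates the gap in that proof: the outer factors of their Hessian are diagonal
matrices with entries $u_j(\v t)/t_j^3$, and these can vanish. In the concave
regime, the condition has a financial meaning.

\begin{corollary}\label{cor:strict}
Let $\delta\ge3\eta_1/4$. Then $f_\delta$ is strictly concave on $[0,1]^p$ if and
only if all entries of $\Sigma_{[\v s]}^{-1}\v 1$ are positive for every binary
$\v s\ne\v 0$. Equivalently, the minimum-variance portfolio of every subset of
the assets is long in each of them.
\end{corollary}

The same positivity condition is known in linear complementarity
\citep{pang1985}. It is restrictive, but the link between the relaxed and the
discrete problems does not depend on it. Our next result contains Corollary~1 of
\citet{moka2025} and halves its threshold.

\begin{theorem}\label{thm:exact}
Let $\delta\ge\eta_1/2$.
\begin{itemize}
\item[(i)] We have $h_k(\delta)=h_k^*$ and $\cD_k^*\subseteq\cD_{k,\delta}$. If
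$\v t\in\cD_{k,\delta}$, then $\lfloor\v t\rfloor\in\cD_k^*$ and
$\v u(\v t)/(\v 1^\top\v u(\v t))$ solves \eqref{eq:original}.
\item[(ii)] We have $\cD_{k,\delta}=\cD_k^*$ if and only if
$\|\Sigma^{-1}\v 1\|_0\ge k$.
\end{itemize}
\end{theorem}

Fractional minimizers therefore occur only when the unconstrained
minimum-variance portfolio already holds fewer than $k$ assets. Lastly, we
recover Theorem~4 of \citet{moka2025}, with the rounding that this exceptional
case requires.

\begin{corollary}\label{cor:limit}
On $(0,\infty)$, the function $h_k$ is continuous and
$\delta\mapsto\cD_{k,\delta}$ is compact-valued and upper hemicontinuous.
Suppose that $\delta_\ell\to\delta^*\ge\eta_1/2$,
$\v t^{(\ell)}\in\cD_{k,\delta_\ell}$ and $\v t^{(\ell)}\to\v t^*$. Then
$\lfloor\v t^*\rfloor\in\cD_k^*$. If $\|\Sigma^{-1}\v 1\|_0\ge k$, then
$\v t^*\in\cD_k^*$.
\end{corollary}

\section{Examples}\label{sec:examples}
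The first two examples show that the qualifications above cannot be dropped. The
third shows that the constants cannot be improved.

\subsection{Example 1: Failure of strictness}
Take
\[
\Sigma=\begin{pmatrix}1&c\\ c&d\end{pmatrix},\quad c\ge1,\ d>c^2,
\qquad\text{and}\qquad \tau=\sqrt{\frac{\delta}{\delta+c-1}}\in(0,1].
\]
Since $\tau^2+\delta(1-\tau^2)=c\tau^2$, the first column of $\wt\Sigma_{\v t}$
at $\v t=(\tau,t_2)^\top$ is $c\tau\,\v t$. Hence
$\wt\Sigma_{\v t}^{-1}\v t=\v e_1/(c\tau)$, and
\[
f_\delta(\tau,t_2)=-1/c\qquad\text{for all }t_2\in[0,1].
\]
For $c=1$, the objective is constant on the edge $t_1=1$ for every $\delta$.
This contradicts strictness in both parts of Theorem~3 of \citet{moka2025}. For
$c>1$, the flat segment crosses the interior of $[0,1]^2$.

\subsection{Example 2: A fractional limit}
Let $\Sigma=\v 1\v 1^\top+\diag(0,1,1)$ and $k=2$. Then
$\Sigma^{-1}\v 1=\v e_1$, so $h_2^*=-1$. At $\v t=(1,\frac12,\frac12)^\top$ we
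have $\wt\Sigma_{\v t}\v e_1=\v t$, and hence $f_\delta(\v t)=-1$. By
Theorem~\ref{thm:exact}(i), this point minimizes \eqref{eq:relax} for all
$\delta\ge\eta_1/2$. A limit of minimizers as $\delta\to\eta_1$ thus need not be
binary.

\subsection{Example 3: Uncorrelated assets}
If $\Sigma=\eta I$, then $L=0$ and $f_\delta(\v t)=-\sum_j\varphi(t_j)$. By
\eqref{eq:phi2} below, the conditions on $\delta$ in Theorem~\ref{thm:main}(i)
and (ii) are then necessary as well as sufficient. Now let $\delta<\eta/2$.
Choose $k$ so large that $\tau=k/(k+1)$ satisfies $\delta(1+\tau)<\eta\tau$, and
let $p=k+1$. Then $\tau\v 1\in\cC_k$, and \eqref{eq:chord} below gives
$f_\delta(\tau\v 1)<-k/\eta=h_k^*$. So the factor $1/2$ in
Theorem~\ref{thm:exact} cannot be replaced by a smaller absolute constant.

\section{Conclusion and future research}\label{sec:conc}
The behavior of the Boolean relaxation is governed by the scalar function
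$\varphi$. With $\lambda=\eta_p$, concavity of $\varphi$ makes the objective
convex. With $\lambda=\eta_1$, convexity of $\varphi$ makes the objective
concave, and the relaxation is exact as soon as $\varphi$ lies below its chord.
It would be useful to know how much of this survives under bounds on the
portfolio weights, and whether ending the continuation at $\eta_1/2$ helps in
computations.

\appendix
\section{Scaling}\label{app:scaling}
\citet{moka2025} also state their theorem for a rescaled objective. Let
$w_j=\Sigma_{j,j}^{-1/2}$, and let $R=\diag(\v w)\Sigma\diag(\v w)$ be the
correlation matrix. The rescaled objective is
\[
\widehat f_\delta(\v t)=-\v w^\top T_{\v t}\wt R_{\v t}^{-1}T_{\v t}\v w,\qquad
\wt R_{\v t}=T_{\v t}RT_{\v t}+\delta(I-T_{\v t}^2).
\]
The proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:main} use no property of
the vector $\v 1$. They apply unchanged with $(R,\v w)$ in place of
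$(\Sigma,\v 1)$ and with $\v u(\v t)=T_{\v t}\wt R_{\v t}^{-1}T_{\v t}\v w$.
Every Rayleigh quotient of $R$ lies between $\eta_p/\max_j\Sigma_{j,j}$ and
$\eta_1/\min_j\Sigma_{j,j}$. Hence Theorem~\ref{thm:main} holds for
$\widehat f_\delta$ with these two numbers in place of $\eta_p$ and $\eta_1$,
which covers the ranges of $\delta$ in their Appendix~A.

\section{Proofs}\label{app:proofs}
We abbreviate $T=T_{\v t}$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $E=\lambda T^2+\delta(I-T^2)$, a diagonal matrix with positive diagonal, and
let $\Phi=T^2E^{-1}=\diag(\varphi(t_1),\dots,\varphi(t_p))$. Then
$\wt\Sigma_{\v t}=E+\sigma TL^2T$. With $B=E^{-1/2}TL$, the quadratic part of
$q_{\v t}$ has matrix $I+\sigma B^\top B$. This has the same eigenvalues as the
positive definite matrix
$I+\sigma BB^\top=E^{-1/2}\wt\Sigma_{\v t}E^{-1/2}$. So $q_{\v t}$ is strictly
convex, and it suffices to exhibit a stationary point.

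Put $\v x=\wt\Sigma_{\v t}^{-1}T\v 1$, so that $\v u=\v u(\v t)=T\v x$, and take
$\v y=\sigma L\v u$ and $\v r=\v 1-L\v y$. The equation
$\wt\Sigma_{\v t}\v x=T\v 1$ reads $E\v x=T\v r$, whence $\v u=\Phi\v r$.
Therefore
\[
\tfrac12\nabla q_{\v t}(\v y)=\v y-\sigma L\Phi\v r=\v 0,\qquad
q_{\v t}(\v y)=\sigma\v u^\top L\v y+\sigma\v u^\top\v r
=\sigma\v u^\top\v 1=-\sigma f_\delta(\v t).
\]
Finally, moving coordinates $t_j$ with $r_j=0$ does not alter the product
$\Phi\v r$. The same $\v y$ thus remains stationary, and $\v u=\Phi\v r$ and
$f_\delta=-\v 1^\top\v u$ keep their values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(\lambda,\sigma)=(\eta_1,-1)$ and $J=[0,1]$ in case (i), and
$(\lambda,\sigma)=(\eta_p,+1)$ and $J=[\varepsilon,1]$ in case (ii). We have
\begin{equation}\label{eq:phi2}
\varphi''(\tau)=\frac{2\delta(1+3\tau^2)}{(\lambda\tau^2+\delta(1-\tau^2))^3}
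\Big(\delta-\frac{3\lambda\tau^2}{1+3\tau^2}\Big).
\end{equation}
As $3\lambda\tau^2/(1+3\tau^2)$ is strictly increasing on $[0,1]$, the
hypothesis on $\delta$ makes $\sigma\varphi$ strictly concave on $J$ in both
cases. Hence $\v t\mapsto q_{\v t}(\v y)$ is concave on $J^p$ for each $\v y$,
and by \eqref{eq:key} so is $-\sigma f_\delta$. This proves (i) and (ii).

For (iii), let $\v t=\theta\v a+(1-\theta)\v b$ with $\v a\ne\v b$ in $J^p$ and
$0<\theta<1$. Let $\v y$ and $\v r$ be the minimizer and residual at $\v t$. Then
\[
-\sigma f_\delta(\v t)=q_{\v t}(\v y)
\ge\theta q_{\v a}(\v y)+(1-\theta)q_{\v b}(\v y)
\ge-\sigma\big(\theta f_\delta(\v a)+(1-\theta)f_\delta(\v b)\big).
\]
The first inequality is strict unless $r_j=0$ for every $j$ with $a_j\ne b_j$.
In that event, Lemma~\ref{lem:key} shows that $f_\delta$ is constant on the part
of the line through $\v a$ and $\v b$ that lies in $J^p$. Moreover
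\eqref{eq:nd} then fails, because any such $j$ has $t_j>0$ and $u_j(\v t)=0$.
Conversely, if $t_j>0$ and $u_j(\v t)=0$ at some $\v t\in J^p$, then $r_j=0$. So
$f_\delta$ is constant as $t_j$ ranges over $J$, and strictness fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
We show that the stated condition is equivalent to \eqref{eq:nd} on $[0,1]^p$.
Under \eqref{eq:nd}, the continuous function $u_j$ has no zero on the convex set
$\{\v t\in[0,1]^p:t_j>0\}$, and $u_j(\v e_j)=1/\Sigma_{j,j}>0$. Hence
$u_j(\v s)>0$ at every binary $\v s$ with $s_j=1$.

Conversely, assume that $u_j(\v s)>0$ whenever $s_j=1$. Multiplying
$\wt\Sigma_{\v t}\v x=T\v 1$ by $T$ gives $N_{\v t}\v u(\v t)=T^2\v 1$, where
$N_{\v t}=T^2\Sigma+\delta(I-T^2)$. Row $i$ of this system depends only on
$t_i^2$, and does so affinely. Cramer's rule and the linearity of a determinant
in each row yield
\[
\det(N_{\v t})\,u_j(\v t)=\sum_{\v s\in\{0,1\}^p}
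\Big(\prod_{i:s_i=1}t_i^2\prod_{i:s_i=0}(1-t_i^2)\Big)\det(N_{\v s})\,u_j(\v s).
\]
Here $\det N_{\v s}=\delta^{p-|\v s|}\det\Sigma_{[\v s]}>0$. The terms with
$s_j=0$ vanish, and the bracketed coefficients of the others are nonnegative
with sum $t_j^2$. So $u_j(\v t)\ne0$ when $t_j>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $(\lambda,\sigma)=(\eta_1,-1)$. The difference
\begin{equation}\label{eq:chord}
\frac{\tau}{\lambda}-\varphi(\tau)
=\frac{\tau(1-\tau)\,\big(\delta(1+\tau)-\lambda\tau\big)}
{\lambda\big(\lambda\tau^2+\delta(1-\tau^2)\big)}
\end{equation}
vanishes at $0$ and $1$. It is positive in between, because
$\delta\ge\lambda/2$.

(i) Let $\v t\in\cD_{k,\delta}$, with $\v y$ and $\v r$ as in
Lemma~\ref{lem:key}, and let the binary vector $\v s$ select the $k$ largest of
the numbers $r_j^2$, with ties broken arbitrarily. Since $\cC_k$ contains all
feasible points of \eqref{eq:target},
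\[
h_k^*\le f_\delta(\v s)\le q_{\v s}(\v y)
=\|\v y\|^2-\sum_j\frac{s_j}{\lambda}r_j^2
\le\|\v y\|^2-\sum_j\frac{t_j}{\lambda}r_j^2
\le q_{\v t}(\v y)=f_\delta(\v t)\le h_k^*.
\]
Equality holds throughout, so $h_k(\delta)=h_k^*$ and
$\cD_k^*\subseteq\cD_{k,\delta}$. By \eqref{eq:chord}, equality also forces
$r_j=0$ whenever $0<t_j<1$. Lemma~\ref{lem:key} lets us move these coordinates
to zero without changing $f_\delta$ or $\v u$. Thus
$\lfloor\v t\rfloor\in\cD_k^*$, and normalizing
$\v u(\v t)=\v u(\lfloor\v t\rfloor)$ solves \eqref{eq:original}.

(ii) Let $Q(\v\beta)=\v\beta^\top\Sigma\v\beta-2\,\v 1^\top\v\beta$, whose only
stationary point is its minimizer $\v z=\Sigma^{-1}\v 1$. For binary $\v s$, the
vector $\v u(\v s)$ minimizes $Q$ among vectors supported on the selected
assets, and $Q(\v u(\v s))=f_\delta(\v s)$. Hence
$h_k^*=\min\{Q(\v\beta):\|\v\beta\|_0\le k\}$.

Suppose that $\cD_{k,\delta}\ne\cD_k^*$. By (i), some $\v t\in\cD_{k,\delta}$ is
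not binary, and $\v s=\lfloor\v t\rfloor$ is optimal with $|\v s|<k$. Changing
one entry of $\v u(\v s)$ leaves at most $k$ nonzero entries, so it cannot
decrease $Q$. Therefore $\v u(\v s)=\v z$, and $\|\v z\|_0<k$.

Conversely, if $\|\v z\|_0<k$, then $\cC_k$ contains a non-binary $\v t$ equal
to $1$ on the support of $\v z$. For this point, $T\v z=\v z$ and
$\wt\Sigma_{\v t}\v z=\v t$. Hence
$f_\delta(\v t)=-\v 1^\top\v z=Q(\v z)=h_k^*$, and
$\v t\in\cD_{k,\delta}\setminus\cD_k^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
For each compact interval $K\subset(0,\infty)$, the function $f_\delta(\v t)$ is
uniformly continuous on $K\times\cC_k$, so $h_k$ is continuous. Suppose that
$\delta_\ell\to\delta^*>0$ and that $\v t^{(\ell)}\in\cD_{k,\delta_\ell}$
converges to $\v t^*$. Passing to the limit in
$f_{\delta_\ell}(\v t^{(\ell)})=h_k(\delta_\ell)$ gives
$\v t^*\in\cD_{k,\delta^*}$. Since $\cC_k$ is compact, this is upper
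hemicontinuity. The remaining claims are Theorem~\ref{thm:exact} at $\delta^*$.
\end{proof}

\end{document}
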